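# The Exact Cost of Hiding a Perturbation Type

Claude

*Autonomous unpublished manuscript*

## Abstract

Classify-Then-Predict defenses route each input according to the type of attack that produced it. They rest on the premise that an adversary can conceal its type only by weakening its attack, for instance by staying where the perturbation balls overlap. We ask what concealment actually costs, and answer exactly for Gaussian data and locally linear models in high dimension. For $\ell_2$ against $\ell_p$ attacks in a generic basis, $p\in(2,\infty]$, we compute the minimax error of perturbation classification against adaptive adversaries. An $\ell_2$ adversary can impersonate an optimal $\ell_\infty$ attack of strength $\tau$ if and only if its squared radius is at least
$$\tau^2\Big(1+\int_0^1\big(\arcsin C(t)-C(t)\big)\,dt\Big),$$
where $C(t)$ is the correlation between the model's gradients at $t$-correlated inputs. We also determine the strongest concealed attack when the second threat set is any bounded convex set. Retreating to the overlap is optimal for linear models, but deep networks allow much cheaper concealment. The overlap requires 25% extra radius, whereas a random ReLU network of depth $L$ requires only a fraction asymptotic to about $0.16/L^2$.

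## 1. Introduction

Robustness to one perturbation type can conflict with robustness to another (Tramèr & Boneh, 2019). Maini, Chen, Li & Song (2020) proposed to identify the type first and then consult a specialized model. In a Gaussian setting, they showed that optimal attacks of different types on a linear classifier have well-separated distributions. They also argued that an adversary who disguises its type must give up strength, and suggested the overlap of the balls as the place where it would hide.

Is the overlap the best place to hide? A perturbation classifier sees only the attacked input. Two adversaries are therefore indistinguishable whenever their outputs have the same *distribution*, even if their perturbations are far apart on almost every input. We determine exactly how much this freedom is worth.

Earlier work does not address this question. Dotter et al. (2021) attribute attacks empirically. Thaker et al. (2022) prove that the type can be recovered when signals and attacks lie in known, suitably separated subspaces. Araujo et al. (2020) study the overlap of the $\ell_2$ and $\ell_\infty$ balls. Mendelson et al. (2024) and Smirnov (2024) study when a data-dependent perturbation of a Gaussian vector can pass as clean. They exploit the same freedom, but have no victim model to attack. To our knowledge, the minimax error of type classification was not known for any nonlinear model.

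We prove three results. Theorem 1 gives this error in closed form. Theorem 2 gives the largest damage that a type-concealing attack can do. Theorem 3 shows that the cost of concealment vanishes quadratically with the depth of a random ReLU network.

Several tools are borrowed. Discarding the divergence-free part of a velocity field is basic to optimal transport (Benamou & Brenier, 2000). The density formula for flows on Gaussian space appears in Cruzeiro (1983). The links between small tensor contractions, small Hessians and normal limits come from Nualart & Peccati (2005), Nualart & Ortiz-Latorre (2008) and Chatterjee (2009). Balduzzi et al. (2017) observed that gradients decorrelate with depth.

## 2. Classifying Attacks on a Nonlinear Model

### 2.1. Problem Setting

As in the separability theorem of Maini et al., we work within one Gaussian class. After translating and rescaling, the input is $x\sim\gamma=\mathcal N(0,I_d)$. The adversary tries to increase a score $f=f_d$ with gradient $g=\nabla f$. The *gain* of a perturbation $\delta$ is $f(x+\delta)-f(x)$. Limits are as $d\to\infty$ unless stated otherwise.

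We write $|\cdot|$ and $a\cdot b$ for the Euclidean norm and product, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for those of $L^2(\gamma)$. Let $Z$ be standard normal, with tail function $\bar\Phi$. For an independent $y\sim\gamma$, put
$$x^t=tx+\sqrt{1-t^2}\,y,\qquad \operatorname{osc}_Ru(x)=\operatorname*{ess\,sup}_{|h|\le R}|u(x+h)-u(x)|.$$

We use the following assumptions.

- **(A1) Scale.** $f$ is Lipschitz uniformly in $d$, and $\|g\|\to1$.
- **(A2) Local linearity.** For each fixed $R$, $\operatorname{osc}_Rg(x)\to0$ in probability.
- **(A3) Gradient correlation.** $\mathbb E[g(x)\cdot g(x^t)]\to C(t)$ for $t\in[0,1]$, and $C$ is continuous at $1$.
- **(A4) No radial part.** $x\cdot g(x)/\sqrt d\to0$ in probability.

Linear models have $C\equiv1$. Assumption (A2) concerns only distances of order one, so $f$ may be very nonlinear at the scale $\sqrt d$ of the data. Section 4 covers random ReLU networks of every fixed depth. The Poincaré inequality gives $\operatorname{Var}f\le1+o(1)$, so a large constant gain moves the score by many standard deviations.

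### 2.2. Perturbation Types

Fix $p\in(2,\infty]$ with conjugate exponent $q$, a strength $\tau>0$, and a slack $\beta\ge0$. The two adversaries have radii
$$\epsilon_p=\frac{\tau\,d^{1/p-1/2}}{(\mathbb E|Z|^q)^{1/q}},\qquad \epsilon_2=\tau\sqrt{1+\beta}.\tag{1}$$

The $\ell_p$ norm is taken in a Haar-random orthonormal basis $U=(e_1,\dots,e_d)$. A statement holds for *typical* bases if there are sets of bases, with probability tending to one, such that it holds for every sequence chosen from them. For typical bases, the largest possible $\ell_p$ gain is $\tau+o_P(1)$. Thus $\beta=0$ means that the adversaries are equally strong.

An *attack* is a possibly randomized map from $x$ to a perturbation in the relevant ball. It is *successful* if its gain is at least $\tau-o_P(1)$. A perturbation classifier knows $f$, $U$ and the radii, observes $x+\delta$, and guesses the type. Its error is averaged over the two types. Attacks may depend on the classifier.

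### 2.3. Gradient correlation determines whether the types are separable

Let $Z_c$ be standard normal and jointly Gaussian with $Z$, with correlation $c$. Define
$$J(z)=\frac{\operatorname{sgn}(z)|z|^{q-1}}{\mathbb E|Z|^q},\qquad F_p(c)=\mathbb E[J(Z)J(Z_c)]-c .$$
In particular, $F_\infty(c)=\arcsin c-c$. By Hermite expansion, $F_p$ and $C$ are power series with nonnegative coefficients, and $F_p$ starts at degree three. Write
$$F_p(C(t))=\sum_{k\ge0}a_kt^k,\qquad \beta_*=\int_0^1F_p(C(t))\,dt=\sum_{k\ge0}\frac{a_k}{k+1}.\tag{2}$$

**Theorem 1 (Minimax error of perturbation classification).** *Assume (A1)–(A4). Define $\nu\in[0,\infty]$ and $D\ge0$ by*
$$\min(\beta,\beta_*)=\sum_k\frac{(k+1)a_k}{(k+1+\nu)^2},\qquad D^2=\sum_k a_k\Big(\frac{\nu}{k+1+\nu}\Big)^2.\tag{3}$$
*For typical bases, the following hold.*

1. *For each $\varepsilon>0$, some classifier has error at most $\bar\Phi(\tau D/2)+\varepsilon+o(1)$ against every pair of successful attacks.*
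2. *Some pair of successful attacks forces every classifier to have error at least $\bar\Phi(\tau D/2)-o(1)$.*

*In particular, successful attacks of the two types can be made asymptotically indistinguishable if and only if $\beta\ge\beta_*$.*

At $\beta=0$ we have $D^2=F_p(1)$ for every model, which is $\pi/2-1$ when $p=\infty$. The model determines how quickly this separation disappears. A linear model has $D=(\sqrt{F_p(1)}-\sqrt\beta)_+$. A model whose gradients decorrelate quickly has $\beta_*$ close to zero.

To see why, write the optimal $\ell_p$ perturbation as approximately $\tau(g+r)$. The residual $r$ affects the distribution of the attacked input only through its projection onto gradient fields. In Hermite degree $k$, this projection keeps a fraction $1/(k+1)$ of the energy of $r$. The $\ell_2$ adversary needs to reproduce only that fraction. Appendix A contains the proof.

## 3. Hiding the Perturbation Type

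We now fix the budgets and let the adversaries sacrifice gain. This section needs neither a random basis nor (A4).

### 3.1. Hidden Pairs

Fix $\epsilon>0$. Let $K=K_d$ be a compact convex set that contains $0$ and lies in a Euclidean ball of fixed radius. Write $h_K(a)=\max_{v\in K}a\cdot v$.

Attacks $\delta\in K$ and $|\delta'|\le\epsilon$ form a *hidden pair* if the total variation distance between the laws of $x+\delta$ and $x+\delta'$ tends to zero. No classifier then beats guessing in the limit. Any attack with values in the overlap forms a hidden pair with itself.

### 3.2. The Exact Trade-off

Let $\Pi$ be the orthogonal projection of $L^2(\gamma;\mathbb R^d)$ onto the gradient fields.

**Theorem 2 (Largest hidden gain).** *Assume (A1)–(A3). Then*
$$H_d:=\sup\big\{\langle g,v\rangle:\ v(x)\in K\text{ a.e.},\ \|\Pi v\|\le\epsilon\big\}
=\inf_\psi\big\{\epsilon\|\nabla\psi\|+\mathbb E\,h_K(\nabla f-\nabla\psi)\big\}.\tag{4}$$
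*In every hidden pair, both attacks have expected gain at most $H_d+o(1)$. In some hidden pair, both have gain at least $H_d-o_P(1)$.*

The right side of (4) splits the model into two functions, $\psi$ and $f-\psi$, and charges each for its sensitivity to one type of attack. Concealed attacks are therefore weak exactly when the model is a sum of two functions, each robust to one type.

For linear $f$, any feasible $v$ can be replaced by its mean. The mean lies in $K$ and has norm at most $\|\Pi v\|$, so the overlap is optimal. This confirms the intuition of Maini et al. for linear models. Appendix B proves Theorem 2.

## 4. Deep ReLU Networks

### 4.1. Setup

Fix a depth $L$ and widths $n_1,\dots,n_L\asymp d$, with $n_0=d$. Let
$$z^0=x,\qquad h^l=W_lz^{l-1},\qquad z^l=\sqrt2\,(h^l)_+,\qquad f(x)=b^L\cdot z^L.$$
The entries of $W_l$ are $\mathcal N(0,1/n_{l-1})$ and those of $b^L$ are $\mathcal N(0,1/n_L)$, all independent. The law of $f$ is rotation invariant, so the ordinary coordinate basis plays the role of $U$. Such networks are a standard model for adversarial examples (Bubeck et al., 2021; Bartlett et al., 2021; Montanari & Wu, 2022).

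### 4.2. Baseline

Take $p=\infty$ and consider attacks confined to the overlap. A successful $\ell_\infty$ attack has Euclidean length $\tau\sqrt{\pi/2}+o_P(1)$, by Lemma 3 below. Copying it therefore takes about 25% more $\ell_2$ radius than an attack of equal strength.

If instead $\epsilon_2=\tau$, then the best gain in the overlap tends to
$$\tau\max\big\{\mathbb E[ZV]:\mathbb EV^2\le1,\ |V|\le\sqrt{\pi/2}\big\}\approx0.92\,\tau,$$
because the empirical law of the coordinates of $\sqrt d\,g$ tends to the standard normal. Neither figure depends on the model.

### 4.3. Results

**Theorem 3 (The cost vanishes with depth).** *Typical networks of depth $L$ satisfy (A1)–(A4), with*
$$C(t)=\prod_{l=0}^{L-1}\Big(1-\frac{\theta_l}\pi\Big),\qquad \theta_0=\arccos t,\qquad \cos\theta_{l+1}=\frac{\sin\theta_l+(\pi-\theta_l)\cos\theta_l}{\pi}.\tag{5}$$
*The threshold in Theorem 1 satisfies*
$$\lim_{L\to\infty}L^2\beta_*=9\pi^2\int_0^\infty u\,F_p\big((1+u)^{-3}\big)\,du.\tag{6}$$

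For $p=\infty$ the constant is approximately $0.32$. Applying Theorem 1 with $\tau/\sqrt{1+\beta_*}$ in place of $\tau$ shows that equally strong adversaries can hide while losing at most a fraction $\beta_*/2$ of their gain. Appendix C proves Theorem 3.

*Table 1.* Cost of making $\ell_2$ and $\ell_\infty$ attacks indistinguishable. Constants are rounded, and the last row is asymptotic in $L$.

| Strategy | Extra $\ell_2$ radius at full gain | Gain lost at equal strength |
|---|---|---|
| Overlap, any model | 25% | 8% |
| Optimal, linear model | 25% | 8% |
| Optimal, ReLU depth $L$ | $0.16/L^2$ | at most $0.16/L^2$ |

## 5. Conclusion

For locally linear models in a generic basis, the tension between attacking the model and concealing the perturbation type is determined by the gradient correlation $C$. The tension is greatest for linear models and vanishes with depth.

These results concern attacks on a fixed model, with no computational restrictions on either player. They do not contradict the linear analysis of Maini et al., and they do not by themselves break a trained pipeline. Theorem 2 covers $\ell_1$ balls of bounded radius, but the closed form in Theorem 1 is proved only for $p>2$.

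## A. Minimax error of perturbation classification (Theorem 1)

Appendix A.1 introduces a class of vector fields that contains $g$ and is preserved by $\Pi$. Appendix A.2 compares the attacks that such fields generate. Appendix A.3 computes the projection of the optimal $\ell_p$ attack. Appendices A.4 and A.5 construct the classifier and the attacks.

### A.1. Flat Vector Fields

Expand a vector field as $u=\sum_ku_k$ in Hermite degrees, where
$$u_k(x)_i=\sum_{j_1,\dots,j_k}(A_k)_{ij_1\dots j_k}\,{:}x_{j_1}\cdots x_{j_k}{:}\,.$$
Colons denote Wick products, and $A_k$ is symmetric in its last $k$ indices. Then $\|u_k\|^2=k!\,\|A_k\|_{\rm HS}^2$.

Let $P_tu(x)=\mathbb E[u(x^t)\mid x]=\sum_kt^ku_k(x)$. Let $\nabla^*u=x\cdot u-\operatorname{div}u$ be the adjoint of $\nabla$. The projection $\Pi$ symmetrizes each $A_k$ over all its indices. Hence it commutes with $P_t$, and
$$\nabla\nabla^*u_k=(k+1)\Pi u_k,\qquad \|\nabla^*u\|^2=\sum_k(k+1)\|\Pi u_k\|^2.\tag{7}$$

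Splitting the indices of a tensor $A$ into two nonempty groups turns it into a matrix. Let $\lambda(A)$ be the largest operator norm of such a matrix. A sequence of fields $u$, indexed by $d$, is **flat** if:

1. $\|u\|$ is bounded;
2. $\lim_{n\to\infty}\limsup_d\sum_{k>n}\|u_k\|^2=0$;
3. $\lambda(A_k)\to0$ for each $k\ge1$.

Given condition 1, condition 2 is equivalent to $\lim_{t\to1}\limsup_d\mathbb E|u(x)-u(x^t)|^2=0$.

Since $\lambda$ is a permutation-invariant norm, flatness is preserved by sums, by $\Pi$, and by multiplying the $u_k$ by uniformly bounded scalars. It is also preserved by limits in the seminorm $\limsup_d\|\cdot\|$.

Call $u$ **regular** if $u=P_tu'$ for a flat $u'$ and a fixed $t<1$. Regular fields are smooth, and every flat field is a limit of regular ones. If $u$ is regular, so are $\Pi u$ and $\nabla\nabla^*u$. Flat fields of bounded degree are regular.

**Lemma 1.**

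*(a) If $u$ is regular, then $\mathbb E\|\nabla u\|_{\rm op}^2\to0$ and $\mathbb E(\operatorname{osc}_Ru)^2\to0$ for every $R$.*

*(b) If $u,u'$ are flat and $t\in[0,1]$, then $u(x)\cdot u'(x^t)-\langle u,P_tu'\rangle\to0$ in $L^1$.*

*(c) If $u$ is regular and $\|\nabla^*u\|\to\sigma$, then $\nabla^*u(x)$ converges in law to $\mathcal N(0,\sigma^2)$.*

*(d) The field $g$ is flat. If $u$ is flat and $\Gamma_d:\mathbb R^d\to\mathbb R^d$ are uniformly bounded and uniformly Lipschitz, then $\Gamma_d(u)$ is flat.*

*Proof.* (a) For $1\le j\le k$, view $M=\nabla^ju_k(x)$ as a $d\times d^j$ matrix. By Wick's formula, $\mathbb E\operatorname{tr}(MM^\top)^2$ is a bounded number of full contractions of four copies of $A_k$, with no contraction inside a copy.

The first two copies share their column indices, and neither shares its row index with the other. Contracting them therefore gives a tensor of Hilbert–Schmidt norm at most $\lambda(A_k)\|A_k\|_{\rm HS}$. The same holds for the last two copies. Cauchy–Schwarz gives $\mathbb E\|M\|_{\rm op}^4\to0$.

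Taylor's formula gives
$$\operatorname{osc}_Ru\le\sum_{k\ge1}\sum_{j=1}^k\frac{R^j}{j!}\|\nabla^ju_k\|_{\rm op}.$$
Each term tends to zero in $L^2$. For $u=P_tu'$, its $L^2$ norm is at most $\|u'\|\,t^k(R\sqrt k)^j/j!$, which is summable. Dominated convergence proves the claim about oscillation. The terms with $j=1$ prove the claim about $\nabla u$.

(b) By approximation, assume that both fields are regular. By (a), the gradient of $u(x)\cdot u'(x^t)$ with respect to $(x,y)$ tends to zero in $L^1$. Apply the Gaussian inequality $\mathbb E|X-\mathbb EX|\le\sqrt{\pi/2}\,\mathbb E|\nabla X|$.

(c) Put $\Lambda=\nabla^*u$, so that $\langle\nabla\Lambda,u\rangle=\|\Lambda\|^2$. Integration by parts and (b) give
$$\mathbb E[\Lambda e^{i\alpha\Lambda}]=i\alpha\,\mathbb E[(\nabla\Lambda\cdot u)e^{i\alpha\Lambda}]=i\alpha\sigma^2\,\mathbb Ee^{i\alpha\Lambda}+o(1),$$
locally uniformly in $\alpha$. The characteristic function therefore tends to $e^{-\alpha^2\sigma^2/2}$.

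(d) We show that a uniformly bounded field $u$ is flat if it satisfies condition 2 and $\operatorname{osc}_1u\to0$ in probability. This criterion applies to $g$ by (A1)–(A3), and to $\Gamma_d(P_tu)$ by (a). Letting $t\to1$ then covers $\Gamma_d(u)$.

Put $w=P_{1/2}u$. Its second directional derivatives are uniformly bounded. A finite difference with step $\alpha\in(0,1)$ gives
$$\|\nabla w\|_{\rm op}\le\alpha^{-1}P_{1/2}(\operatorname{osc}_1u)+O(\alpha).$$
Thus $\mathbb E\|\nabla w\|_{\rm op}^2\to0$.

Split the indices of $A_k$ into groups of sizes $a+1$ and $b+1$, with the output index in the first group. Let $B,B'$ be unit tensors on these groups. Contracting all but their first indices with Wick products defines vector fields $B(\cdot)$ and $B'(\cdot)$, with squared $L^2$ norms at most $a!$ and $b!$.

The vectors $\xi=(x+y)/\sqrt2$ and $\xi'=(x-y)/\sqrt2$ are independent and standard normal. For index tuples $I,I'$ of lengths $a,b$, the Hermite generating function gives
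$${:}x_Ix_{I'}{:}\;=2^{(a+b)/2}\,\mathbb E_y\big[{:}\xi_I{:}\;{:}\xi'_{I'}{:}\big].$$
Since $\mathbb E\nabla^kw=k!\,2^{-k}A_k$, integrating by parts $a+b=k-1$ times yields
$$k!\,2^{-k}A_k\cdot(B\otimes B')=2^{(k-1)/2}\,\mathbb E\big[B(\xi)^\top\nabla w(x)\,B'(\xi')\big].$$
By Cauchy–Schwarz, the expectation is at most $(a!\,b!\,\mathbb E\|\nabla w\|^2_{\rm op})^{1/2}$, uniformly in $B$ and $B'$. Hence $\lambda(A_k)\to0$. ∎

In particular, $|g(x)|\to1$ in probability. Also, (A2) shows that the gain of $\delta$ is $g(x)\cdot\delta+o_P(1)$, uniformly over bounded $\delta$.

### A.2. Attacks Generated by Flows

For a regular field $v$, let $T_v(x)$ be the solution at time one of $\dot X=v(X)$, $X_0=x$. Set $T_v(x)=x$ if the solution does not last that long.

**Lemma 2.** *Let $v,w$ be regular. Then $T_v(x)=x+v(x)+o_P(1)$, and its gain is $\langle g,v\rangle+o_P(1)$. The least error in distinguishing $T_v(x)$ from $T_w(x)$ is*
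$$\bar\Phi\big(\tfrac12\|\nabla^*(v-w)\|\big)+o(1).$$

*Proof.* By Lemma 1, on any ball of fixed radius around $x$, each regular field is bounded in probability and constant up to $o_P(1)$. So, with probability tending to one, both flows exist for times in $[-1,1]$ from every point of such a ball. This gives the formula for $T_v$, and Lemma 1(b) gives the gain.

Put $\Lambda_v=\nabla^*v$. Where the time-one flow exists, it is a diffeomorphism onto its image. By Liouville's formula, it carries $\gamma$ to a measure of mass $1-o(1)$ whose density on that image, relative to $\gamma$, is
$$m_v(z)=\exp\int_0^1\Lambda_v\big(X_{-\alpha}(z)\big)\,d\alpha .$$
Near $x$, the derivative of $\Lambda_v$ along the flow is $\nabla\Lambda_v\cdot v=\|\Lambda_v\|^2+o_P(1)$. Therefore, uniformly for $z$ at bounded distance from $x$,
$$\log m_v(z)=\Lambda_v(z)-\tfrac12\|\Lambda_v\|^2+o_P(1).$$
The same holds for $w$.

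Put $\Lambda=\Lambda_v-\Lambda_w$ and take $z=T_v(x)$. Then $\Lambda(z)=\Lambda(x)+\langle\Lambda,\Lambda_v\rangle+o_P(1)$, so
$$\log\frac{m_v(z)}{m_w(z)}=\Lambda(x)+\tfrac12\|\Lambda\|^2+o_P(1).$$
The least error is $\frac12\mathbb E\min\{1,m_w(z)/m_v(z)\}+o(1)$. Along any subsequence where $\|\Lambda\|\to\sigma$, Lemma 1(c) shows that this tends to
$$\tfrac12\mathbb E\min\{1,e^{-\sigma Z-\sigma^2/2}\}=\bar\Phi(\sigma/2).\qquad∎$$

These maps give admissible attacks. If $v$ takes values in a compact convex set $K$, then $T_v(x)-x=\int_0^1v(X_\alpha)\,d\alpha\in K$. If $\limsup\|w\|<\epsilon$, then $|T_w(x)-x|\le\epsilon$ with probability tending to one. In the remaining cases the adversary plays zero, which changes the output law by $o(1)$.

### A.3. The Optimal $\ell_p$ Perturbation

In this subsection, take $\tau=1$. Let $s(x)$ maximize $g(x)\cdot v$ over the $\ell_p$ ball, with $s=0$ where $g=0$. Put $G_i(x)=\sqrt d\,e_i\cdot g(x)/|g(x)|$.

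By Lemma 1(b), $g(x)\cdot g(x^t)\to C(t)$ in probability. Since the basis is Haar, the empirical law of the pairs $(G_i(x),G_i(x^t))$ tends in probability to the law of $(Z,Z_{C(t)})$, together with its second moments. The equality case of Hölder's inequality then gives
$$s=\frac1{\sqrt d}\sum_iJ(G_i)\,e_i+o_P(1),\qquad g\cdot s\to1.\tag{8}$$
The field $s$ is uniformly bounded because $p>2$. By symmetry, $\mathbb E_Us=\kappa_d\,g/|g|$, where $\kappa_d\to1$. Define
$$r=s-\mathbb E_Us,\qquad \rho=\Pi r.$$
Then $\|\Pi s-g-\rho\|\to0$.

**Lemma 3.** *For typical bases:*

*(a) $s$ and $\rho$ are flat;*

*(b) $\|\rho_k\|^2\to a_k/(k+1)$ and $\langle g_k,\rho_k\rangle\to0$ for each $k$;*

*(c) every successful $\ell_p$ attack satisfies $|\delta-s(x)|\to0$ in probability.*

*Proof.* We use only countably many convergences in probability over $U$. A diagonal argument makes them all hold for typical bases.

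(a) Choose bounded, odd, Lipschitz functions $J_n$ that tend to $J$ in Gaussian $L^2$. By Lemma 1(d), the fields
$$s^{(n)}=\frac1{\sqrt d}\sum_iJ_n(\sqrt d\,e_i\cdot g)\,e_i$$
are flat. By (8), $\|s-s^{(n)}\|^2\to\mathbb E(J-J_n)(Z)^2$. Hence $s$ is flat, and so is $\rho$.

(b) We first show that, for fixed $x$ and $e\in\mathbb R^d$,
$$\mathbb E_U(r(x)\cdot e)^2=O(|e|^2/d).\tag{9}$$
For $e\perp g$, this follows from invariance under rotations that fix $g$. For $e=g/|g|$, the quantity $s\cdot e$ is $\epsilon_p$ times the $\ell_q$ norm of a uniform unit vector. This is an $O(1)$-Lipschitz function on the sphere, so the spherical Poincaré inequality applies.

Since $g_k$ is a gradient field that does not depend on $U$, (9) gives $\langle g_k,\rho_k\rangle=\langle g_k,r\rangle\to0$.

Now fix $t\in(0,1)$ and write
$$x'=x^t,\qquad y'=\frac{x-tx'}{\sqrt{1-t^2}},\qquad r=r(x),\qquad r'=r(x').$$
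The vector $y'$ is standard normal and independent of $x'$. We use the identity
$$\sum_k(k+1)t^k\|\rho_k\|^2=\frac{1}{1-t^2}\,\mathbb E_{x,y}\big[r\cdot r'+t\,(r\cdot y)(r'\cdot y')\big].\tag{10}$$
For a polynomial field $r$, the left side is $t^{-1}\langle\nabla^*r,P_t\nabla^*r\rangle$, by (7). The density $M_t$ of $(x,x')$ relative to $\gamma\otimes\gamma$ satisfies
$$\nabla_x\nabla_{x'}^\top M_t=\frac{tI+t^2yy'^\top}{1-t^2}\,M_t .$$
Integrating by parts in both variables proves (10) for polynomial fields. Both sides are continuous on $L^2$, since $\mathbb E(r\cdot y)^2=\mathbb E(r'\cdot y')^2=\|r\|^2$. So (10) holds in general.

We next average (10) over $U$. By (8),
$$\mathbb E_U[r\cdot r']\to F_p(C(t))\quad\text{in probability}.\tag{11}$$

Suppose first that $C\not\equiv1$, so that $C(t)<1$. Let $V$ be the span of $g(x)$ and $g(x')$. By independence, $y\cdot g(x)$ and $y'\cdot g(x')$ are $O_P(1)$. Moreover,
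$$y=\sqrt{1-t^2}\,x'-ty',\qquad y'=\sqrt{1-t^2}\,x-ty,$$
so (A4) makes $y\cdot g(x')$ and $y'\cdot g(x)$ both $o_P(\sqrt d)$. Because $C(t)<1$, the projections of $y$ and $y'$ onto $V$ have length $o_P(\sqrt d)$. By (9), we may therefore replace $y,y'$ in (10) by their components $y_\perp,y'_\perp$ orthogonal to $V$.

Given $(x,x')$, the law of $(r,r')$ is invariant under rotations that fix $V$ pointwise. Hence
$$\mathbb E_U\big[(r\cdot y_\perp)(r'\cdot y'_\perp)\big]=\mathbb E_U[r_\perp\cdot r'_\perp]\,\frac{y_\perp\cdot y'_\perp}{d-\dim V}\longrightarrow-t\,F_p(C(t)).$$
Here we used (9), (11) and $y\cdot y'/d\to-t$. All these conditional expectations are bounded by a constant times $1+(|y|^2+|y'|^2)/d$, so they also converge in mean. Thus (10) gives
$$\sum_k(k+1)t^k\,\mathbb E_U\|\rho_k\|^2\longrightarrow F_p(C(t)).$$
The coefficients on the left are $O(k+1)$, so they converge individually to the $a_k$.

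If $C\equiv1$, then (11) shows that $\mathbb E_U\|r_0\|^2\to a_0$ and $\mathbb E_U\|r_k\|^2\to0$ for $k\ge1$. Since $\rho_0=r_0$, the same conclusion follows.

It remains to remove the expectation over $U$. The map $U\mapsto s^{(n)}\in L^2(\gamma)$ is Lipschitz in operator norm, uniformly in $d$. It is also unchanged when a basis vector changes sign. Concentration of Lipschitz functions on $SO(d)$ shows that $\|\Pi(s^{(n)}-\mathbb E_Us)_k\|$ has vanishing variance. Letting $n\to\infty$ gives the same for $\|\rho_k\|$.

(c) Success means that $g\cdot(s-\delta)=o_P(1)$.

If $p<\infty$, the midpoint of $s$ and $\delta$ then has $\ell_p$ norm $(1-o_P(1))\epsilon_p$. By Clarkson's inequality, $\delta-s$ has $\ell_p$ norm $o_P(\epsilon_p)$. Its Euclidean norm is at most $d^{1/2-1/p}$ times this, which is $o_P(1)$.

If $p=\infty$, then in the basis $U$ we have $\sum_i|G_i|\,|\delta_i-s_i|=o_P(\sqrt d)$ and $|\delta_i-s_i|=O(d^{-1/2})$. Coordinates with $|G_i|>\alpha$ contribute $o_P(1)$ to $|\delta-s|^2$. The others contribute $O(\alpha)+o_P(1)$. Let $\alpha\to0$. ∎

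### A.4. The Optimal Classifier

Put $\omega_k=\nu/(k+1+\nu)$. Equation (3) becomes
$$\min(\beta,\beta_*)=\sum_k(1-\omega_k)^2\frac{a_k}{k+1},\qquad D^2=\sum_k\omega_k^2a_k.$$
The first sum decreases continuously and strictly from $\beta_*$ to $0$ as $\nu$ goes from $0$ to $\infty$, so $\nu$ is well defined. If $\beta\ge\beta_*$, guessing proves part 1. Assume that $\beta<\beta_*$.

For a fixed large $n$, use the statistic
$$\psi=\nabla^*\sum_{k\le n}\omega_k\rho_k,\qquad\text{with}\qquad\nabla\psi=\sum_{k\le n}(k+1)\omega_k\rho_k .$$
By Lemmas 1 and 3, $\psi(x)$ is asymptotically centered normal with variance $\sum_{k\le n}\omega_k^2a_k$. Uniformly over bounded $\delta$,
$$\psi(x+\delta)=\psi(x)+\nabla\psi(x)\cdot\delta+o_P(1).$$

**$\ell_p$ adversary.** By Lemma 3(c), the shift in $\psi$ is
$$\tau\langle\nabla\psi,s\rangle+o_P(1)=\tau\sum_{k\le n}\omega_ka_k+o_P(1).$$

**$\ell_2$ adversary.** Success and the budget give $|\delta-\tau g|^2\le\tau^2\beta+o_P(1)$. Since $\nabla\psi\cdot g\to0$, the shift is at most $\tau\sqrt\beta\,\|\nabla\psi\|+o_P(1)$.

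For finite $\nu$, the identity $(k+1)\omega_k=\nu(1-\omega_k)$ gives
$$\|\nabla\psi\|^2\le\nu^2\beta+o(1),\qquad \nu\beta=\sum_k\omega_k(1-\omega_k)a_k.$$
So the shift is at most $\tau\sum_k\omega_k(1-\omega_k)a_k+o_P(1)$. This bound also holds when $\nu=\infty$, because then $\beta=0$.

As $n\to\infty$, the gap between the two shifts tends to $\tau D^2$, and the variance tends to $D^2$. Thresholding $\psi$ halfway between the shifts proves part 1.

### A.5. The Optimal Attacks

For a fixed $t<1$, take the regular fields
$$v=t\tau\,P_ts,\qquad w=t\tau\,P_t\Big(g+\sum_k(1-\omega_k)\rho_k\Big).$$
By convexity, $v$ takes values in the $\ell_p$ ball. By Lemma 3, $\limsup\|w\|^2\le t^2\tau^2(1+\beta)<\epsilon_2^2$. Both flows therefore give admissible attacks, and both have gain $t\tau C(t)+o_P(1)$.

By (7) and Lemma 3,
$$\|\nabla^*(v-w)\|^2\longrightarrow t^2\tau^2\sum_kt^{2k}\omega_k^2a_k\le\tau^2D^2.$$
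Lemma 2 shows that every classifier has error at least $\bar\Phi(\tau D/2)-o(1)$. Letting $t\to1$ sufficiently slowly with $d$ makes both attacks successful. This proves part 2. ∎

## B. Largest hidden gain (Theorem 2)

We first show that both sides of (4) have nearly optimal solutions that are flat. The tools of Appendix A then apply to them.

### B.1. Duality with Flat Solutions

Let $\mathcal K$ be the set of $K$-valued fields, and let $\mathcal G$ be the set of gradient fields of norm at most $\|g\|$. On $\mathcal K\times\mathcal G$, consider the concave–convex function
$$\mathcal L(v,\phi)=\langle g-\phi,v\rangle+\epsilon\|\phi\|.$$
Starting from zero, run $n$ simultaneous projected subgradient steps of size $\eta=n^{-1/2}$:
$$v\leftarrow\operatorname{proj}_{\mathcal K}\big(v+\eta(g-\phi)\big),\qquad \phi\leftarrow\operatorname{proj}_{\mathcal G}\big(\phi+\eta(v-\epsilon\phi/\|\phi\|)\big),$$
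with the convention $0/0=0$.

The first projection applies a bounded 1-Lipschitz map pointwise. The second applies $\Pi$ and then rescales. By Lemma 1(d), for fixed $n$ all the iterates are flat, and so are their averages $\bar v$ and $\bar\phi$.

In a Hilbert space, projected subgradient descent on a set of diameter $R$, with subgradients bounded by $M$, has average regret at most $R^2/(2\eta n)+\eta M^2/2$ (Zinkevich, 2003). Adding the bounds for the two players gives
$$\sup_v\mathcal L(v,\bar\phi)-\inf_\phi\mathcal L(\bar v,\phi)=O(n^{-1/2}),$$
uniformly in $d$. Evaluating the supremum and the infimum,
$$\epsilon\|\bar\phi\|+\mathbb E\,h_K(g-\bar\phi)\le\langle g,\bar v\rangle-\|g\|\big(\|\Pi\bar v\|-\epsilon\big)_++O(n^{-1/2}).\tag{12}$$

Multiplying $\bar v$ by $\min\{1,\epsilon/\|\Pi\bar v\|\}$ makes it feasible in (4). Since $\langle g,\bar v\rangle=\langle g,\Pi\bar v\rangle$, this lowers its objective by at most $\|g\|(\|\Pi\bar v\|-\epsilon)_+$.

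Conversely, every feasible $v$ and every gradient field $\phi$ satisfy
$$\langle g,v\rangle=\langle g-\phi,v\rangle+\langle\phi,\Pi v\rangle\le\mathbb E\,h_K(g-\phi)+\epsilon\|\phi\|.$$
Together with (12), this proves (4). It also gives flat solutions of both problems within $O(n^{-1/2})$ of $H_d$.

### B.2. Attaining the Bound

Fix $\varepsilon>0$, and take a flat feasible $v$ with $\langle g,v\rangle\ge H_d-\varepsilon$. For $t<1$, put $v'=tP_tv$ and $w=\Pi v'$.

These fields are regular. The field $v'$ takes values in $K$, and $\|w\|\le t\epsilon$. By (7), $\nabla^*(v'-w)=0$. Lemma 2 shows that their flows form a hidden pair, and that both have gain $\langle g,v'\rangle+o_P(1)$.

Let $t\to1$ and $\varepsilon\to0$ along a diagonal sequence. Both gains are then at least $H_d-o_P(1)$.

### B.3. No Hidden Pair Does Better

Fix $\varepsilon>0$. Smoothing the flat dual solution gives a centered function $\psi$ such that $\nabla\psi$ is regular and
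$$\epsilon\|\nabla\psi\|+\mathbb E\,h_K(g-\nabla\psi)\le H_d+\varepsilon+o(1).$$

Let $(\delta,\delta')$ be a hidden pair. By Lemma 1(a),
$$\psi(x+\delta)-\psi(x)-\nabla\psi(x)\cdot\delta\to0\quad\text{in }L^2,$$
and likewise for $\delta'$. By the Poincaré inequality, $\psi(x+\delta)$ and $\psi(x+\delta')$ are bounded in $L^2$. Their laws have vanishing total variation distance, so their means differ by $o(1)$. Therefore
$$\mathbb E[\nabla\psi\cdot\delta]=\mathbb E[\nabla\psi\cdot\delta']+o(1)\le\epsilon\|\nabla\psi\|+o(1).$$
It follows that the expected gain of $\delta$ is
$$\mathbb E[(g-\nabla\psi)\cdot\delta]+\mathbb E[\nabla\psi\cdot\delta]+o(1)\le H_d+\varepsilon+o(1).$$
The same comparison of means, applied to $f-\mathbb Ef$, shows that the two expected gains differ by $o(1)$. Since $\varepsilon$ is arbitrary, the theorem follows. ∎

## C. The cost vanishes with depth (Theorem 3)

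The correlation recursions below are standard (Cho & Saul, 2009; Jacot et al., 2018), as is their small-angle expansion (Hayou et al., 2019). Local linearity of random networks is the mechanism used by Bubeck et al. (2021) and Bartlett et al. (2021). We verify the forms needed here and then evaluate $\beta_*$.

### C.1. The Assumptions Hold

We prove convergence in probability jointly over the weights and the inputs. Markov's inequality then gives the assumptions for typical weights. For (A3), it suffices to treat rational $t$, by monotonicity.

With probability tending to one, $|b^L|$ and all the $\|W_l\|_{\rm op}$ are bounded by a constant. This gives the Lipschitz bound. Put
$$S_l=\sqrt2\operatorname{diag}(\mathbf 1\{h^l>0\}),\qquad b^{l-1}=W_l^\top S_lb^l,$$
so that $g=b^0$. Primes denote the same quantities at the input $x^t$, where $t<1$.

**Forward pass.** Apply the law of large numbers layer by layer. The pairs $(h^l_j,h'^l_j)$ have an empirical law that tends to the standard bivariate normal with correlation $\cos\theta_{l-1}$. In particular, $\operatorname{tr}(S_lS'_l)/n_l\to1-\theta_{l-1}/\pi$.

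**Backward pass.** The inner products of $b^{l-1}$ and $b'^{l-1}$ with $z^{l-1}$ and $z'^{l-1}$ are linear in the independent vector $b^L$, with conditional variance $O_P(1)$. The two activation vectors have length of order $\sqrt d$ and limiting angle $\theta_{l-1}>0$. So the backward vectors have projections of length $O_P(d^{-1/2})$ onto their span. The case $l=1$ proves (A4).

Now condition on the inputs, on all layers except $W_l$, and on $h^l$ and $h'^l$. On the orthogonal complement of that span, $W_l$ is still an unconditioned Gaussian matrix. Thus, up to $o_P(1)$ in norm, the coordinate pairs of $(b^{l-1},b'^{l-1})$ are conditionally independent centered Gaussians. Their covariance is the Gram matrix of $(S_lb^l,S_l'b'^l)$ divided by $n_{l-1}$.

The conditioning fixes $S_{l-1}$ and $S'_{l-1}$. Downward induction therefore gives
$$|b^l|\to1,\qquad b^{l-1}\cdot b'^{l-1}=\Big(1-\frac{\theta_{l-1}}\pi\Big)\,b^l\cdot b'^l+o_P(1).$$
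This proves (A1), (A3) and (5). It also shows that $b^l$ has norm $o_P(1)$ on its largest $o(d)$ coordinates.

**Local linearity.** A perturbation of length at most $R$ changes $h^l$ by $O(R)$ in norm. For any $\alpha>0$, it flips at most
$$\#\{j:|h^l_j|\le\alpha\}+O(R^2/\alpha^2)$$
units in layer $l$. Letting $\alpha\to0$ slowly shows that the number of flips is $o_P(d)$, uniformly over perturbations.

Let tildes denote the perturbed input. Then $|(\tilde S_l-S_l)b^l|=o_P(1)$ uniformly, and
$$\tilde g-g=\sum_{l=1}^LW_1^\top\tilde S_1\cdots\tilde S_{l-1}W_l^\top(\tilde S_l-S_l)\,b^l .$$
This proves (A2).

### C.2. Evaluating the Threshold

Substituting $t=\cos\theta_0$ and $\theta_0=3\pi u/L$ in (2) gives
$$L^2\beta_*=9\pi^2\int_0^{L/6}u\,\frac{\sin\theta_0}{\theta_0}\,F_p\big(C(\cos\theta_0)\big)\,du.\tag{13}$$

**Pointwise limit.** Expanding (5) near zero gives
$$\frac1{\theta_{l+1}}-\frac1{\theta_l}=\frac1{3\pi}+O(\theta_l).$$
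For fixed $u>0$, it follows that $\theta_l=(1+o(1))\,3\pi u/(L+ul)$, uniformly in $l<L$. Hence $\sum_{l<L}\theta_l/\pi\to3\log(1+u)$, and $C(\cos\theta_0)\to(1+u)^{-3}$.

**Domination.** The angles decrease and lie in $(0,\pi/2]$. Using $\sin\alpha\ge2\alpha/\pi$ on this interval,
$$\frac{\theta_l^2-\theta_{l+1}^2}{\pi}\le\cos\theta_{l+1}-\cos\theta_l=\frac{\sin\theta_l-\theta_l\cos\theta_l}\pi\le\frac{\theta_l^3}{3\pi}.$$
Since $(1-\alpha)^{-1/2}\le1+\alpha$ on $[0,\pi/6]$, this gives $1/\theta_{l+1}\le1/\theta_l+1/3$. Consequently,
$$\sum_{l<L}\theta_l\ge3\log(1+\pi u),\qquad C(\cos\theta_0)\le(1+\pi u)^{-3/\pi}.$$

Because $F_p(c)\le F_p(1)c^3$ on $[0,1]$, the integrand in (13) is at most $F_p(1)\,u\,(1+\pi u)^{-9/\pi}$. This is integrable, since $9/\pi>2$. Dominated convergence proves (6). ∎
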